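\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\numberwithin{equation}{section}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pth}{\partial_\theta}

\begin{document}

\begin{center}
{\Large\textbf{Exact Smoothing and Score Estimation with Vanishing Variance\\[2pt]
for Densely Observed Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider likelihood inference for a multivariate diffusion that is observed with noise at $n$
equally spaced times in a fixed interval. The diffusion has smooth coefficients, is uniformly
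elliptic and starts from a known point. The observation density is log-concave in the state and
informative about all of its coordinates. The diffusion coefficient may depend on both the state
and the parameter. For every $q$, we construct a backward recursion of $\mathcal{O}(n)$ operations
which, under regularity conditions and for typical data, returns the log-likelihood and score of the
continuous-time model with error $\mathcal{O}(n^{-q})$, uniformly in the parameter. The recursion
also defines a guided diffusion with bounded importance weight. Simulated in continuous time, one
guided path is accepted as an exact draw from the smoother with probability
$1-\mathcal{O}(n^{-q})$, and the same paths give an unbiased estimator of the score with variance
$\mathcal{O}(n^{-q})$. In contrast, for a parameter of the diffusion coefficient, the bridge identity
of Alvarez and Jasra has average variance at least of order $n$, whatever auxiliary process is used.
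The results are asymptotic in $n$, and we do not analyze a time discretization of the guided
diffusion.
\end{abstract}

\section{Introduction}

The likelihood of a diffusion that is seen through noisy measurements is an integral over path
space, and so is its gradient. Alvarez and Jasra \cite{aj}, building on \cite{ajr,hhj}, seek the
maximizer of the exact likelihood by randomized stochastic approximation. Their gradient comes from
an identity based on guided bridges \cite{smz}, which allows the parameter to enter the diffusion
coefficient, and they average it over the smoother with a conditional particle filter. They point
out that this generality may cost variance, and suggest a careful choice of the auxiliary process as
a remedy. This raises the question of how small the variance can be made.

On a fixed time interval it is frequent observation that makes the diffusion coefficient estimable.
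We therefore study the question as the number $n$ of observations grows. The bridge identity then
deteriorates for every auxiliary process. We show that the problem itself becomes easier: the Monte
Carlo error can be made smaller than any power of $1/n$, with no particles, no Markov chain and no
grid on the state space. For a smooth uniformly elliptic diffusion, a log-concave observation density
that informs every coordinate, and typical data, our contributions are the following.
\begin{itemize}
\item We give a deterministic recursion of linear cost that computes the exact log-likelihood and
score to within $n^{-q}$, for any prescribed $q$ and uniformly in the parameter.
\item We give a rejection sampler, in continuous time, for the smoothing law of the whole path. Its
acceptance probability is at least $1-n^{-q}$.
\item We obtain from this sampler unbiased estimators of the likelihood and the score, with relative
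and absolute errors $\mathcal{O}(n^{-q})$ respectively.
\item We prove that, for a parameter of the diffusion coefficient, the bridge identity has average
variance at least of order $n$, while the Fisher information is at most of order $\sqrt n$.
\end{itemize}

Two functions are involved. The first is a polynomial approximation of the log-likelihood of the
future data, expanded around a rough estimate of the latent path. It is very accurate near that
path and useless elsewhere. The second is an explicit Lyapunov function, which is negligible near
the path and dominant far from it. The sum of their exponentials is, up to a tiny error, a
supersolution of the backward equation on all of $\mathbb{R}^d$. This global inequality is what turns
a local expansion into a bounded weight and a relative error bound for the likelihood.

Several ingredients have a history. Guiding by an approximate backward filter is done with linear
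auxiliary processes in \cite{msm} and with fitted functions in \cite{gjl,hbdd}. Gaussian importance
densities for state-space models go back to \cite{dk}, and McCausland \cite{mc} uses higher
derivatives for a univariate Gaussian state. Matching Taylor coefficients in a Hamilton--Jacobi
equation is the method of Al'brekht \cite{alb}. Expansions of the filter for small observation noise
appear in \cite{kbs,pic86,pic91}. Inequalities for the backward equation, and mixtures built from
them, are standard tools in rare-event simulation \cite{dw,bg}, where vanishing relative error has
been obtained for small-noise diffusions \cite{vw}. Our differentiation formula is Bismut's
\cite{bis}, in the form used by Ni \cite{ni}. For densely and noisily observed diffusions, the
quasi-likelihoods of \cite{gj,ogi} give first-order statistical results, but are not designed to
compute the exact likelihood. To our knowledge, none of this work gives an exact smoother with
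acceptance probability tending to one, or the likelihood to every polynomial order, for a nonlinear
multivariate diffusion in this regime.

Section~\ref{sec:problem} states the problem and the lower bound for the bridge identity.
Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} contains the assumptions, the
main results and their limitations. All proofs are in Appendix~\ref{app}.

\section{Problem}\label{sec:problem}

\subsection{Model}

Let $\Theta\subset\mathbb{R}^{d_\theta}$ be bounded, open and convex. For $\theta\in\Theta$ consider
the $\mathbb{R}^d$-valued diffusion
\begin{equation}\label{eq:sde}
dX_t=\mu_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,\qquad X_0=x_0,\qquad t\in[0,1],
\end{equation}
with law $\mathbb{P}_\theta$, where $W$ is a $d$-dimensional Brownian motion. Put
$\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$ and $t_k=k/n$. Given $X$, the observations
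$Y_1,\dots,Y_n$ are independent and $Y_k$ has density $g_\theta(\cdot|X_{t_k})$. For fixed data
$y_{1:n}$ write
\[
g_k(x)=g_\theta(y_k|x),\qquad \ell_k=\log g_k,\qquad L_t=\prod_{t_k\le t}g_k(X_{t_k}).
\]
The likelihood is $p_\theta=\E_\theta[L_1]$ and the smoother is the law
$L_1\,d\mathbb{P}_\theta/p_\theta$ on path space. We write $\nabla$ for derivatives in the state and
$\pth$ for the derivative in one fixed, arbitrary component of $\theta$. The corresponding component
of the score is $S(\theta)=\pth\log p_\theta$. We often omit $\theta$ from the notation. Set
$A:B=\mathrm{Tr}(A^\top B)$ and
\[
\mathcal{G}=\partial_t+\mu\cdot\nabla+\tfrac12\Sigma:\nabla^2 .
\]
The assumptions (A1--A4) are stated in Section~\ref{sec:ass}.

\subsection{Bridging Approach}

Let $f_\theta$ be the transition density of \eqref{eq:sde} over time $1/n$. The construction in
\cite[Section 2.2]{aj} writes $f_\theta(x'|x)=\int F_\theta(x,w,x')\mathbb{W}(dw)$. Here $\mathbb{W}$ is
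Wiener measure and $F_\theta$ is the weight of a guided bridge, which depends on an auxiliary
process. For a component of $\theta$ that does not enter $g_\theta$, the score is expressed as
$\E[B|Y_{1:n}]$, where $B=\sum_k\pth\log F_\theta(X_{t_{k-1}},w_k,X_{t_k})$. Differentiation under the
integral, which that identity presupposes, gives
\begin{equation}\label{eq:bridge}
\E[B\,|\,X_{t_1},\dots,X_{t_n},Y_{1:n}]=\sum_{k=1}^n\pth\log f_\theta(X_{t_k}|X_{t_{k-1}})
\end{equation}
for every auxiliary process. This property alone forces a large variance.

\begin{prop}\label{prop:lower}
Assume (A1--A3) and let $(X,Y_{1:n})$ be drawn from the model at $\theta=\theta_0$. Suppose that
$\pth g_\theta\equiv0$, that $\pth\Sigma_{\theta_0}(x_0)\ne0$ and that
$\int|\nabla\log g_{\theta_0}(y|x)|^2g_{\theta_0}(y|x)dy\le Ce^{C|x|}$. There are constants $c,C'>0$
such that, for large $n$ and any $B$ satisfying \eqref{eq:bridge} and $\E[B|Y_{1:n}]=S(\theta_0)$,
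\[
\E[S(\theta_0)^2]\le C'\sqrt n,\qquad \E[\mathrm{Var}(B|Y_{1:n})]\ge cn .
\]
\end{prop}

Thus an average of independent smoother draws needs at least of order $\sqrt n$ terms merely to
bring its variance down to the Fisher information.

\section{Methodology}\label{sec:method}

Put $\eps=n^{-1/4}$. The smoother fluctuates on the spatial scale $\eps$ and forgets on the time
scale $\eps^2$, and the construction is built on these scales. It starts from a \emph{pilot path}
$z:[0,1]\to\mathbb{R}^d$, which is continuous, affine on each $[t_{k-1},t_k]$ and has $z_0=x_0$. The
pilot depends on the data but not on $\theta$. Section~\ref{sec:ass} gives a choice based on block
averages. We write $v=x-z_t$. The functions of time constructed below are right-continuous.

\subsection{Backward Recursion}

Fix an integer $D\ge4$. Let $\mathsf{T}$ map a smooth function of $v$ to its Taylor polynomial of
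degree $D$ at $v=0$. Define
\[
\mathcal{H}_t\phi(v)=\{\mu(z_t+v)-\dot z_t\}\cdot\nabla\phi(v)
+\tfrac12\Sigma(z_t+v):\{\nabla^2\phi(v)+\nabla\phi(v)\nabla\phi(v)^\top\},
\]
so that $\mathcal{G}e^{\phi_t(x-z_t)}=(\partial_t\phi_t+\mathcal{H}_t\phi_t)e^{\phi_t}$. The equation
\begin{equation}\label{eq:ode}
\partial_t\phi_t+\mathsf{T}\mathcal{H}_t\phi_t=0
\end{equation}
is an ordinary differential equation, with quadratic right-hand side, on the space of polynomials of
degree at most $D$. Algorithm~\ref{alg:back} takes one Taylor step of it between consecutive
observations.

\begin{algorithm}[h]
\caption{Polynomial Backward Recursion}\label{alg:back}
\begin{enumerate}
\item Input: $\theta$, $y_{1:n}$, $z$ and $D$. Set $\Phi_1=0$.
\item For $k=n,\dots,1$:
\begin{itemize}
\item Set $\Phi_{t_k-}=\Phi_{t_k}+\mathsf{T}\ell_k(z_{t_k}+\cdot)$.
\item On $[t_{k-1},t_k)$ let $\Phi_t$ be the Taylor polynomial of degree $D$ in $t$, at $t_k$, of the
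local solution of \eqref{eq:ode} to the left of $t_k$ with $\phi_{t_k}=\Phi_{t_k-}$.
\end{itemize}
\item Output: $\Phi$ and $\Lambda(\theta)=\Phi_0(0)$.
\end{enumerate}
\end{algorithm}

The Taylor coefficients in $t$ are found by differentiating \eqref{eq:ode} repeatedly. Each step uses
a bounded number of arithmetic operations and of evaluations of derivatives of $\mu$, $\Sigma$ and
$\ell_k$ at $z_{t_k}$. Counting each of these as one operation, $\Lambda(\theta)$ costs
$\mathcal{O}(n)$. So does $\pth\Lambda(\theta)$, by differentiating the steps.

\subsection{Guided Process}

Let $K=n^\delta$ with $\delta>0$ small. Let $\gamma_k\in[0,1]$ be lower bounds, valid for all $\theta$,
on the eigenvalues of $-\nabla^2\ell_k(x)$ for $|x-z_{t_k}|\le1$. Define a scalar function $a$
backwards in time by
\[
a_1=\sqrt n/K,\qquad a_{t_k-}=\max\{\sqrt n/K,\ a_{t_k}-\gamma_k\},\qquad
\dot a_t=-n/K\ \text{ between observations},
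\]
and put
\[
\Psi_t(v)=\Phi_t(0)+\nabla\Phi_t(0)\cdot v+a_t\big(\sqrt{1+|v|^2}-1\big)-K^{14}.
\]
Fix a smooth $\chi:\mathbb{R}^d\to[0,1]$ equal to $1$ on the unit ball and to $0$ outside the ball of
radius $2$. The guiding function is
\begin{equation}\label{eq:h}
h=\hat h+\check h,\qquad \hat h_t(x)=\chi\big(v/(\eps K^8)\big)e^{\Phi_t(v)},\qquad
\check h_t(x)=e^{\Psi_t(v)} .
\end{equation}
Write $h^0=h_0(x_0)=e^{\Lambda(\theta)}(1+e^{-K^{14}})$. The guided process is
\begin{equation}\label{eq:guided}
dX_t^\circ=b_t(X_t^\circ)dt+\sigma(X_t^\circ)dW_t,\qquad X_0^\circ=x_0,\qquad
b=\mu+\Sigma\nabla\log h .
\end{equation}
Its running weight and its final weight are
\[
R_t=\exp\Big\{\int_0^t\frac{\mathcal{G}h}{h}(r,X^\circ_r)dr\Big\}
\prod_{t_k\le t}\frac{g_kh_{t_k}}{h_{t_k-}}(X^\circ_{t_k}),\qquad
\overline R=\frac{R_1}{h_1(X_1^\circ)} .
\]

\subsection{Final Approach}

The failure of $\hat h$ to solve the backward equation is measured by
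\[
e_t=\frac{\mathcal{G}\hat h_t}{h_t},\qquad
e^k=\frac{g_k\hat h_{t_k}-\hat h_{t_k-}}{h_{t_k-}},\qquad e^*=\frac{1-\hat h_1}{h_1},
\]
and we accumulate it along the guided path:
\[
\Xi=\int_0^1R_t\,e_t(X_t^\circ)dt+\sum_{k=1}^nR_{t_k-}\,e^k(X_{t_k}^\circ)+R_1\,e^*(X_1^\circ).
\]
When $\pth$ is applied to $b$, $R$, the $e$'s or $\Xi$, \emph{the function $h$ and the path are held
fixed}, while $\mu$, $\sigma$, $g_k$ and $\hat h$ vary. Square brackets denote directional
derivatives. With coefficients evaluated at $X_t^\circ$, let
\[
dV_t=(\pth\sigma+\nabla\sigma[V_t])dW_t,\quad V_0=0,\qquad U_t=\sigma^{-1}(\pth b_t+\nabla b_t[V_t]),
\]
and set
\[
G=\pth\Xi+\nabla\Xi[V]+\Xi\int_0^1U_t\cdot dW_t ,
\]
where $\nabla\Xi[V]$ is the derivative of $\Xi$ with respect to the path, in the direction $V$.
Algorithm~\ref{alg:main} combines these quantities.

\begin{algorithm}[h]
\caption{Exact Smoothing and Unbiased Score Estimation in Continuous Time}\label{alg:main}
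\begin{enumerate}
\item Input: $\theta$ and $\alpha>0$. Run Algorithm~\ref{alg:back} and set $\tau=n^{-\alpha}/2$.
\item For $i=1,2,\dots$ draw an independent path of \eqref{eq:guided} and compute
$(\overline R^{(i)},\Xi^{(i)},G^{(i)})$. Accept the path with probability
$e^{-\tau}\overline R^{(i)}$. Stop at the first acceptance, at index $N$.
\item Output: the accepted path, and
\[
\widehat p=e^{\Lambda(\theta)}+h^0\,\Xi^{(1)},\qquad
\widehat S=\pth\Lambda(\theta)+e^{-\tau}\sum_{i=1}^N\big\{G^{(i)}-\Xi^{(i)}\pth\Lambda(\theta)\big\}.
\]
\end{enumerate}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

Let $\theta_0$ be the parameter of the true observation density. Write $\E_x$ for expectation under
$Y\sim g_{\theta_0}(\cdot|x)$, and $\ell_\theta(x,y)=\log g_\theta(y|x)$. Bounds are uniform in
$\theta\in\Theta$.

\begin{itemize}
\item[\textbf{(A1)}] The coefficients are smooth in $(\theta,x)$ and $\Sigma$ is uniformly positive
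definite. The function $\sigma$ and its derivatives are bounded. The function $\mu$ and its
$\theta$-derivatives grow at most linearly in $x$, and its other derivatives are bounded.
\item[\textbf{(A2)}] $\ell_\theta(x,y)$ is finite, smooth in $(\theta,x)$ and concave in $x$. For each
compact $\mathsf{C}\subset\mathbb{R}^d$ and each $j$ there is a finite function $m(y)$, with
$\sup_{x\in\mathsf{C}}\E_x[m(Y)^r]<\infty$ for all $r$, that bounds $|\ell|$ and its
$(\theta,x)$-derivatives up to order $j$ on $\Theta\times\mathsf{C}$, and satisfies
$|\pth\ell|+|\nabla\ell|\le m(y)(1+|x|+|\ell|)$ on $\Theta\times\mathbb{R}^d$.
\item[\textbf{(A3)}] $\E_x[\nabla\ell_\theta(x,Y)]=0$ for all $(\theta,x)$. For each compact
$\mathsf{C}$ we have $\inf_{x\in\mathsf{C}}\E_x[\gamma_{\mathsf{C}}(Y)]>0$, where
\[
\gamma_{\mathsf{C}}(y)=1\wedge\inf_{\theta\in\Theta,\,x'\in\mathsf{C}}
\lambda_{\min}\big(-\nabla^2\ell_\theta(x',y)\big).
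\]
\item[\textbf{(A4)}] There is a known vector statistic $\varphi(Y)$ whose moments are all locally
bounded in $x$ and whose mean $\bar\varphi(x)$ is locally Lipschitz. There is a known map $\psi$,
locally Lipschitz on a neighbourhood of the range of $\bar\varphi$, with $\psi(\bar\varphi(x))=x$.
\end{itemize}

Under (A4) we use the following pilot. If $k$ is a positive multiple of $\lceil\sqrt n\rceil$, let
$z_{t_k}$ be $\psi$ of the average of the $\lceil\sqrt n\rceil$ most recent values $\varphi(y_j)$,
$j\le k$. Put $z_0=x_0$, interpolate linearly, and keep $z$ constant after the last such time. This
costs $\mathcal{O}(n)$. We take for $\gamma_k$ the largest admissible value in $[0,1]$.

The main theorem needs only (A1) and some deterministic properties of the data. We call
$(y_{1:n},z,\gamma_{1:n})$ \emph{$K$-regular} if the following hold for all $\theta$, all $k$, all
components of $\theta$ and $i\in\{0,1\}$.
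\begin{itemize}
\item[\textbf{(R1)}] $|z_t|\le K$ and $|\dot z_t|\le K/\eps$.
\item[\textbf{(R2)}] $\ell_k$ is smooth in $(\theta,x)$, concave in $x$, and
$|\pth\ell_k|+|\nabla\ell_k|\le K(1+|x|+|\ell_k|)$. For $|x-z_{t_k}|\le1$ we have
$-\nabla^2\ell_k\succeq\gamma_kI$ and $|\pth^i\nabla^j\ell_k|\le K$, $0\le j\le D+1$.
\item[\textbf{(R3)}] Every set $\mathsf{I}$ of consecutive indices satisfies
$\sum_{k\in\mathsf{I}}\gamma_k\ge|\mathsf{I}|/K-1$. If $|\mathsf{I}|\le\lceil\sqrt n\rceil$, then also
$|\sum_{k\in\mathsf{I}}\pth^i\nabla\ell_k(z_{t_k})|\le K/\eps$.
\end{itemize}

\subsubsection{Discussion of Assumptions}

(A1) imposes no structure on $\sigma$: we need neither a Lamperti transform nor commuting columns.
The first part of (A3) is the usual identity for the mean of a score when $g$ does not depend on
$\theta$. It also holds when $\theta$ enters as a dispersion parameter. The second part says that the
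observations inform every direction of the state.

In one dimension, (A2--A4) hold for additive Gaussian noise, for Poisson and negative binomial counts
with mean $e^x$, for binary data with logistic link, and for the stochastic volatility observation
$Y\sim\mathcal{N}(0,e^x)$. The Gaussian variance and the negative binomial dispersion may be unknown,
within a compact subset of $(0,\infty)$. In higher dimensions one may take products of these
densities. In particular, both observation densities used in \cite{aj} are covered, the second in
logarithmic coordinates. The superlinear drift of the logistic example there is not covered by (A1).

\subsection{Main Result}

\begin{theorem}\label{theo:main}
Assume (A1). Let $D\ge4$ and $0<\alpha<(D-3)/4$. There are $\delta>0$ and $n_0$ such that the following
hold for all $n\ge n_0$, all $n^\delta$-regular data and all $\theta\in\Theta$.
\begin{enumerate}
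\item The output of Algorithm~\ref{alg:back} satisfies
\[
|\Lambda(\theta)-\log p_\theta|\le n^{-\alpha},\qquad |\pth\Lambda(\theta)-S(\theta)|\le n^{2-\alpha}.
\]
\item In Algorithm~\ref{alg:main}, $e^{-\tau}\overline R\le1$ for every path, and each trial is accepted
with probability at least $1-n^{-\alpha}$. The accepted path has exactly the smoothing law.
\item Conditionally on the data, $\E[\widehat p\,]=p_\theta$ and $\E[\widehat S\,]=S(\theta)$. Moreover
$|\widehat p/p_\theta-1|\le n^{-\alpha}$ for every path, and for each $r\ge1$,
\[
\E\big[|\widehat S-S(\theta)|^r\big]^{1/r}\le C_r\,n^{2-\alpha},
\]
where $C_r$ does not depend on $n$, $\theta$ or the data.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theo:data}
Assume (A2--A4). Let $x^*$ be a path with $x^*_0=x_0$ that is H\"older continuous of every order below
$1/2$, and let $Y_k\sim g_{\theta_0}(\cdot|x^*_{t_k})$ independently. For all $D$ and all
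$\delta,\beta>0$, the data, with the pilot above, are $n^\delta$-regular with probability
$1-\mathcal{O}(n^{-\beta})$. The constant may depend on $x^*$.
\end{theorem}

Almost every path of \eqref{eq:sde} qualifies as $x^*$. So under the model, the conclusions of
Theorem~\ref{theo:main} hold with probability tending to one. They do not require $\theta$ to be
close to the truth, nor the latent dynamics to be correctly specified.

\subsection{Implication of Main Result}

Taking $D=4q+12$ and $\alpha=q+2$ makes every error in Theorem~\ref{theo:main}
$\mathcal{O}(n^{-q})$. Quartic polynomials already give an acceptance probability of at least
$1-n^{-\alpha}$ for any $\alpha<1/4$. The recursion stores $\binom{d+D}{D}$ numbers per observation.
Since the bounds are uniform in $\theta$, they pass to parameter estimation.

\begin{cor}\label{cor}
Assume the setting of Theorem~\ref{theo:main}.
\begin{enumerate}
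\item Suppose that $\theta_\star$ maximizes $p_\theta$ and $\widehat\theta$ maximizes $\Lambda$. Then
$\log p_{\theta_\star}-\log p_{\widehat\theta}\le2n^{-\alpha}$. If in addition
$\log p_{\theta_\star}-\log p_\theta\ge n^{-\beta}|\theta-\theta_\star|^2$ on $\Theta$ for some $\beta$,
then $|\widehat\theta-\theta_\star|\le\sqrt{d_\theta}\,n^{2+\beta-\alpha}$.
\item Let $\pi$ be any prior on $\Theta$. Propose $\theta$ from the law proportional to
$e^{\Lambda(\theta)}\pi(d\theta)$, draw one guided path, and accept the pair with probability
$e^{-\tau}\overline R$. An accepted pair has exactly the joint posterior law of the parameter and the
path, and the acceptance probability is at least $1-n^{-\alpha}$.
\end{enumerate}
\end{cor}

The results have the following limits. Algorithm~\ref{alg:back} involves no simulation and can be run
as stated. Algorithm~\ref{alg:main}, like Algorithm 1 of \cite{aj}, is formulated in continuous time.
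We do not analyze its discretization, or its combination with exact simulation methods such as
\cite{bjl}. The estimator $\widehat\theta$ is accurate but not unbiased for $\theta_\star$, and we do not
count the cost of optimizing or sampling over $\theta$. The powers of $K$ in \eqref{eq:h} are chosen
for a short proof. The resulting $n_0$ is very large, its dependence on $d$ is not tracked, and we make
no claim about particular sample sizes. Finally, the argument relies on the concentration of the
smoother, so it does not cover a fixed observation spacing or unobserved coordinates.

\appendix

\section{Mathematical Results}\label{app}

\subsection{Structure}

Appendix~\ref{app:back} bounds the polynomial $\Phi$, and Appendix~\ref{app:guide} proves the global
inequalities for $h$. Appendix~\ref{app:diff} gives a differentiation formula. These are combined in
Appendix~\ref{app:main}. The last two subsections prove Theorem~\ref{theo:data} and
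Proposition~\ref{prop:lower}.

Up to Appendix~\ref{app:main} we assume (A1) and $K$-regular data. The constants $c,C$ depend only on
$D$, the dimensions and the model bounds, and exponents of $K$ depend only on $D$. Finitely many powers
of $K$ occur. We take $\delta$ so small that each is below any required positive power of $n$, and then
$n$ so large that $K$ exceeds any required constant and $e^{-K}$ is below any required power of $1/n$.

We use the rescaled variables
\[
s=t/\eps^2,\qquad s_k=k\eps^2,\qquad u=v/\eps,\qquad \zeta=\eps\dot z,
\]
so that $|\zeta|\le K$. With coefficients evaluated at $z+\eps u$,
\begin{equation}\label{eq:scaled}
\eps^2\mathcal{H}\phi=(\eps\mu-\zeta)\cdot\nabla_u\phi
+\tfrac12\Sigma:(\nabla_u^2\phi+\nabla_u\phi\nabla_u\phi^\top).
\end{equation}

\subsection{Results for Algorithm \ref{alg:back}}\label{app:back}

Write
\[
\Phi=\sum_{j=0}^D\eps^{(j-2)^+}P_j(u),\qquad P_2(u)=-\tfrac12u^\top Hu,
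\]
where $P_j$ is homogeneous of degree $j$ and $H$ is symmetric. The norm of a polynomial is its supremum
on the unit ball.

\begin{lem}\label{lem:back}
The following hold at all times, including left limits.
\begin{enumerate}
\item $-2\eps^2I\preceq H\preceq KI$.
\item $|P_1|\le CK^3$, $|\partial_sP_1|\le CK^4$ and $|\partial_sP_0|\le CK^6$.
\item $|P_j|+|\pth P_j|+|\partial_sP_j|\le K^C$ for $1\le j\le D$, and $|\pth P_0|\le2nK$.
\item The $P_j$ satisfy the rescaled form of \eqref{eq:ode} up to a defect which, together with its
$\theta$-derivative, is at most $\eps^D$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: the equations.} Put $\bar\Sigma=\Sigma(z)$ and
$\mathcal{A}P=-(\bar\Sigma Hu)\cdot\nabla_uP$. In \eqref{eq:scaled}, a Taylor term of order $i$ of $\mu$
or $\Sigma$ carries the factor $\eps^i$. Consider the part of degree $j\ge2$. The products of $\Sigma$
with $\nabla_u P_l\nabla_u P_{l'}^\top$, for $l,l'\ge2$, carry exactly $\eps^{j-2}$. Every other term
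carries at least $\eps^{j-1}$. Treating degrees $0$ and $1$ directly, we find that \eqref{eq:ode} reads
\begin{align}
\partial_sH&=H\bar\Sigma H+\eps E_2,\label{eq:H}\\
\partial_sP_1+\mathcal{A}P_1&=\zeta\cdot\nabla_uP_2+\eps E_1,\label{eq:P1}\\
\partial_sP_j+\mathcal{A}P_j&=Q_j+\eps E_j,\qquad 3\le j\le D,\label{eq:Pj}\\
\partial_sP_0&=\zeta\cdot\nabla_uP_1-\tfrac12\bar\Sigma:(\nabla_uP_1\nabla_uP_1^\top-H)+\eps E_0.
\label{eq:P0}
\end{align}
Here $Q_j$ depends only on $P_2,\dots,P_{j-1}$. The $Q_j$ and $E_j$ are polynomials of degree at most two
in $P=(P_1,\dots,P_D)$. Between observations, all coefficients of the system, and their
$(s,\theta)$-derivatives of any fixed order, are bounded by $CK$.

On crossing $s_k$ backwards, $P_0$ gains $\ell_k(z_{t_k})$ and $P_1$ gains
$\eps\nabla\ell_k(z_{t_k})\cdot u$. The matrix $H$ gains $\eps^2J_k$, where
$\gamma_kI\preceq J_k\preceq KI$. For $j\ge2$, the jumps of $P_j$ and $\pth P_j$ are at most $C\eps^2K$.

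\emph{Step 2: the induction.} Let $\rho=\eps^{-1/4}$. Suppose that $|P|,|\pth P|\le\rho$ at $s_l-$ for all
$l\ge k$. This is true for $k=n$. The pair $(P,\pth P)$ also satisfies a quadratic system, and taking the
Taylor polynomial in time commutes with $\pth$. The time derivative of order $i$ of the local solution at
$s_l-$ is at most $C(K\rho)^i\rho$. The step length is $\eps^2$. Hence $|P|,|\pth P|\le2\rho$ on
$[s_{k-1},s_n]$, and the defect and its $\theta$-derivative are at most
\[
C\eps^{2D}(K\rho)^{D+1}\rho\le\eps^D .
\]
The same bound holds for the defect of $P_0$, which does not enter the right-hand sides. The terms
$\eps E_j$ and their $\theta$-derivatives are at most $CK\eps\rho^2$. So on $[s_{k-1},s_n]$ the computed
polynomials satisfy \eqref{eq:H}--\eqref{eq:P0}, and the $\theta$-derivatives of these equations, with
$\eps E_j$ replaced by terms of size at most $\eps^{1/3}$. Steps 3 and 4 deduce the bounds of the lemma on
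this interval. One further jump then leaves $|P|,|\pth P|\le K^C\le\rho$ at $s_{k-1}-$, which closes the
induction.

\emph{Step 3: the matrix $H$.} Run time backwards, and let $\lambda$ be the smallest or the largest
eigenvalue of $H$. Between jumps it is Lipschitz, and almost everywhere its backward derivative is
$-\lambda^2\xi^\top\bar\Sigma\xi+\mathcal{O}(\eps^{1/3})$ for a unit eigenvector $\xi$.

Take the smallest eigenvalue. While $|\lambda|\le1/K$, its derivative is at least $-1/(2K)$. Its jumps
are nonnegative, and by (R3) those in an interval of length $r$ sum to at least $r/K-2\eps^2$. So over
any interval of length $r$ on which $|\lambda|\le1/K$, it gains at least $r/(2K)-2\eps^2$. It starts at
$0$ and moves downwards only continuously, so it never reaches $-1/K$. Going back to the last time at
which $\lambda\ge1/K$, or to the start if there is none, gives
\begin{equation}\label{eq:Hlow}
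\lambda_{\min}(H_s)\ge K^{-1}\min\{(s_n-s)/2,\,1\}-2\eps^2 .
\end{equation}
Take the largest eigenvalue. While $\lambda\ge K/2$, its derivative is at most $-cK^2$. Its jumps in an
interval of length $r$ sum to at most $K(r+\eps^2)$. Hence $\lambda\le K/2+2\eps^2K\le K$. This proves 1.

Let $M_{s,s'}$, $s\le s'$, be the fundamental matrix of $du/ds=-\bar\Sigma Hu$. Since
$|\partial_s\bar\Sigma|\le C\eps K$, solutions satisfy
\[
\frac{d}{ds}\,u^\top\bar\Sigma^{-1}u\le-2u^\top Hu+C\eps K|u|^2 .
\]
By \eqref{eq:Hlow} the right side is at most $-|u|^2/K$ for $s\le s_n-2$, and at most $C\eps K|u|^2$
afterwards. Therefore
\begin{equation}\label{eq:M}
|M_{s,s'}|\le Ce^{-c(s'-s)/K}.
\end{equation}

\emph{Step 4: the other coefficients.} Suppose that a homogeneous polynomial $Z$ of positive degree
vanishes at $s_n$, satisfies $\partial_sZ+\mathcal{A}Z=F$, and has backward jumps $\Delta_l$. Integration
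along characteristics gives
\[
Z_s(u)=-\int_s^{s_n}F_{s'}(M_{s,s'}u)ds'+\sum_{s_l>s}\Delta_l(M_{s,s_l}u).
\]
By \eqref{eq:M} the integral has norm at most $CK\sup|F|$. Jumps of size $C\eps^2K$ contribute at most
$CK^2$.

For the jumps of $P_1$ or $\pth P_1$, split the sum into groups of at most $\lceil\sqrt n\rceil$
consecutive indices, all but the last of full size. Within a group, the partial sums of the jumps are at
most $K$, by (R3). If the group starts at $s'$, the supremum and the total variation of $M_{s,\cdot}$ over
it are at most $CKe^{-c(s'-s)/K}$. Summation by parts bounds the group by $CK^2e^{-c(s'-s)/K}$, and the
whole sum by $CK^3$.

Apply this to $P_1$, for which $|F|\le CK^2$, to get $|P_1|\le CK^3$. Then apply it in turn to
$P_3,\dots,P_D$, $\pth P_2$, $\pth P_1$, $\pth P_3,\dots,\pth P_D$. Each solves an equation of the above
form, with $F$ equal, up to $\mathcal{O}(\eps^{1/3})$, to a polynomial in $H$, $P_1$ and the earlier members
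of this list. So each is bounded by $K^C$. The bounds on $\partial_sP_j$ follow from
\eqref{eq:H}--\eqref{eq:P0}. Finally, \eqref{eq:P0} and (R2) give
$|\pth P_0|\le nK+\eps^{-2}K^C\le2nK$.
\end{proof}

\subsection{Results for the Guiding Function}\label{app:guide}

\begin{lem}\label{lem:guide}
There is $C_1$, depending only on $D$, such that with $\eta=\eps^{D-3}K^{C_1}$ the following hold for all
$x\in\mathbb{R}^d$ and all times.
\begin{enumerate}
\item $|\nabla^j\log h|\le n$ for $j=1,2,3$, and $|\nabla\partial_t\log h|\le n^2$.
\item $|e_t|\le\eta$, $|e^k|\le\eta/n$ and $|e^*|\le\eta$. The first derivatives of these functions in $x$
and $\theta$ satisfy the same bounds multiplied by $n^2$.
\item $\mathcal{G}h\le2\eta h$, $\ g_kh_{t_k}\le(1+\eta/n)h_{t_k-}$ and $h_1\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: comparison of the two components.} Put $A=\eps^2a$ and
$\omega(u)=\eps^{-2}(\sqrt{1+\eps^2|u|^2}-1)$, so that $\Psi=P_0+P_1+A\omega-K^{14}$. Elementary
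calculations give
\begin{equation}\label{eq:omega}
\tfrac13\min\{|u|^2,|u|/\eps\}\le\omega\le\tfrac12|u|^2,\qquad
|\nabla_u\omega|^2\le\min\{2\omega,\eps^{-2}\},\qquad|\nabla_u^2\omega|\le1 .
\end{equation}
The numbers $w_k=a_{t_k-}-\sqrt n/K$ satisfy $w_n=0$ and $w_k=\max\{0,w_{k+1}+1/K-\gamma_k\}$. So $w_k$ is
zero or a sum of terms $1/K-\gamma_l$ over consecutive indices, and $w_k\le1$ by (R3). Hence
$1/K\le A\le2/K$.

Call $\{|u|\le2K^8\}$ the \emph{tube}, $\{|u|\le K^6\}$ its \emph{core} and $\{K^8\le|u|\le2K^8\}$ its
\emph{rim}. In the tube, the terms of $\Phi$ of degree at least three sum to at most $\eps K^C\le1$ in
absolute value. Thus $\Psi-\Phi$ differs from $A\omega+\frac12u^\top Hu-K^{14}$ by at most $1$.
Lemma~\ref{lem:back} and \eqref{eq:omega} give
\begin{align}
\Psi-\Phi&\le K^{11}+\tfrac12K^{13}+1-K^{14}\le-\tfrac12K^{14}&&\text{in the core},\label{eq:core}\\
\Psi-\Phi&\ge\tfrac13K^{15}-2-K^{14}\ge K^{14}&&\text{in the rim}.\label{eq:rim}
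\end{align}
At $t=1$ we have $\Phi=0$ and $\Psi=\omega/K-K^{14}$. So $\hat h_1=1$ for $|u|\le K^8$, and
$\check h_1\ge e^{K^{14}}$ for $|u|\ge K^8$. This proves $h_1\ge1$ and $|e^*|\le e^{-K^{14}}$.

\emph{Step 2: proof of 1.} In the tube $e^\Phi\le h$: inside the rim by \eqref{eq:rim}, and elsewhere
because $\chi=1$. By Lemma~\ref{lem:back}, each $x$-derivative of $\hat h$ or $\check h$ there costs a
factor $K^C/\eps$ relative to $h$, and one $t$-derivative costs $K^C/\eps^2$. The derivatives in 1 are
therefore at most $K^C\eps^{-3}\le n$. Outside the tube $\log h=\Psi$, and the bounds follow from its
definition, Lemma~\ref{lem:back}, $a\le2\sqrt n/K$ and $|\dot a|\le n$.

\emph{Step 3: proof of 2.} By Lemma~\ref{lem:back}, the nonconstant coefficients of $\Phi$ and
$\pth\Phi$, as polynomials in $v$, are at most $\sqrt nK^C$. So the $v$-derivatives of order $D+1$ of
$\mathcal{H}\Phi$ and $\pth(\mathcal{H}\Phi)$ are at most $nK^C$ for $|v|\le1$. In the tube
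$|v|\le2\eps K^8$. Taylor's theorem and part 4 of Lemma~\ref{lem:back} give, in the tube,
\begin{equation}\label{eq:res}
|\partial_t\Phi+\mathcal{H}\Phi|\le nK^C\eps^{D+1}+K^C\eps^{D-2}\le K^C\eps^{D-3},\qquad
|(I-\mathsf{T})\ell_k|\le K^C\eps^{D-3}/n .
\end{equation}
The $\theta$-derivatives of these two functions satisfy the same bounds, and their $x$-derivatives satisfy
them with an extra factor $1/\eps$.

Now $\mathcal{G}\hat h$ is the sum of $(\partial_t\Phi+\mathcal{H}\Phi)\hat h$ and of terms containing
derivatives of $\chi$. The latter are supported in the rim, where by \eqref{eq:rim} they are at most
$nK^Ce^{-K^{14}}h$. Also
\[
g_k\hat h_{t_k}-\hat h_{t_k-}=\hat h_{t_k-}\big(e^{(I-\mathsf{T})\ell_k}-1\big).
\]
This gives the bounds on $e_t$ and $e^k$ for a suitable $C_1$. A derivative in $x$ or $\theta$ either falls
on one of the functions in \eqref{eq:res}, or falls on another factor, such as $\chi$, $e^\Phi$ or $1/h$.
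In the second case it costs at most a factor $CnK$, by part 1 and Lemma~\ref{lem:back}. The same applies to
$e^*$. This proves 2.

\emph{Step 4: proof of 3.} Along a ray from $z_{t_k}$, the second derivative of $\ell_k$ at distance $r$ is
at most $-\gamma_k\mathbb{I}_{\{r\le1\}}$. Since $\min\{r,1\}\ge r/\sqrt{1+r^2}$, integrating twice gives
\[
\ell_k(z_{t_k}+v)\le\ell_k(z_{t_k})+\nabla\ell_k(z_{t_k})\cdot v-\gamma_k\big(\sqrt{1+|v|^2}-1\big)
\qquad\text{for all }v .
\]
As $0\le a_{t_k}-a_{t_k-}\le\gamma_k$, it follows that $g_k\check h_{t_k}\le\check h_{t_k-}$. Together with
the bound on $e^k$, this is the inequality at observation times.

Between observations, Lemma~\ref{lem:back} and $\partial_sA=-1/K$ give
\[
\partial_s\Psi\le CK^6+CK^4|u|-\omega/K .
\]
We have $|\eps\mu-\zeta|\le CK+C\eps^2|u|$ and $|\nabla_u\Psi|\le CK^3+2|\nabla_u\omega|/K$. By
\eqref{eq:omega} and $|\nabla_u\omega|\le|u|$, the first term of \eqref{eq:scaled} for $\phi=\Psi$ is at
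most $CK^4+C|u|$, and the second is at most $CK^6+C\omega/K^2$. Hence
\[
\eps^2\,\mathcal{G}\check h/\check h\le CK^6+CK^4|u|-\omega/(2K)\qquad\text{for all }u .
\]
Outside the core $\omega\ge K^6|u|/3$, so the right side is negative. In the core it is at most $CK^{10}$,
and $\check h\le e^{-K^{14}/2}h$ by \eqref{eq:core}. In both cases $\mathcal{G}\check h\le\eta h$. Adding
$\mathcal{G}\hat h\le\eta h$ completes the proof.
\end{proof}

\subsection{A Differentiation Formula}\label{app:diff}

\begin{lem}\label{lem:diff}
Let $\sigma$ be as in (A1). Let $b_\theta(t,x)$ be piecewise continuous in $t$ and twice continuously
differentiable in $(\theta,x)$. Suppose that $\nabla b$ is bounded, and that $b$ and these derivatives grow
at most linearly in $x$. Let $dX=b\,dt+\sigma\,dW$ with $X_0=x_0$. Let $F_\theta(X)$ be continuously
Fr\'echet differentiable in the parameter and the path, and bounded with its derivative by
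$C\exp(C\sup_t|X_t|)$. For $\kappa\ge0$ put
\[
dV=-\kappa V\,dt+(\pth\sigma+\nabla\sigma[V])dW,\quad V_0=0,\qquad
U=\sigma^{-1}(\pth b+\nabla b[V]+\kappa V).
\]
Then
\[
\pth\E[F]=\E\Big[\pth F+\nabla F[V]+F\int_0^1U\cdot dW\Big].
\]
\end{lem}

\begin{proof}
Since $\sigma$ is bounded, Gronwall's lemma shows that $\sup_t|X_t|$ has all exponential moments. The
solution is differentiable in $\theta$ in every $L^r$. Call the derivative $X'$. Then the left side equals
$\E[\pth F+\nabla F[X']]$. The difference $Z=X'-V$ solves
\[
dZ=(\nabla b[Z]+\sigma U)dt+\nabla\sigma[Z]dW,\qquad Z_0=0 .
\]
This is the equation for the Malliavin derivative of $X$ in the adapted direction $U$. The duality between
that derivative and the It\^o integral \cite{bis,nua} gives $\E[\nabla F[Z]]=\E[F\int_0^1U\cdot dW]$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main} and Corollary \ref{cor}}\label{app:main}

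\begin{proof}[Proof of Theorem \ref{theo:main}]
Choose $\delta$ so that $CK^C\eta\le n^{-\alpha}$ for the finitely many constants that occur below. This is
possible because $\alpha<(D-3)/4$. Write $\E^\circ$ for expectation under \eqref{eq:guided}.

\emph{Step 1: two identities.} Under $\mathbb{P}_\theta$, It\^o's formula for $\log h_t(X_t)$ gives
\[
L_t\,h_t(X_t)=h^0\,\mathcal{Z}_t\,R_t .
\]
Here $R_t$ is evaluated along $X$, and $\mathcal{Z}$ is the stochastic exponential of
$\int(\sigma^\top\nabla\log h)\cdot dW$. It is a martingale, since the integrand is bounded. By Girsanov's
theorem, for nonnegative or integrable functionals $F$ of the path up to time $t$,
\begin{equation}\label{eq:gir}
\E_\theta[L_tF]=h^0\,\E^\circ[R_tF/h_t(X_t^\circ)],
\end{equation}
and likewise for left limits. In particular $\E_\theta[L_1F]=h^0\E^\circ[\overline RF]$.

Next apply It\^o's formula to $L_t\hat h_t(X_t)$. The stochastic integral has mean zero, because $\hat h$ is
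smooth with compact support and $g_k(x)\le Ce^{C|x|}$ by concavity. We obtain
\[
p_\theta=e^{\Lambda(\theta)}+\E_\theta\Big[\int_0^1L_t\,\mathcal{G}\hat h_t\,dt
+\sum_kL_{t_k-}(g_k\hat h_{t_k}-\hat h_{t_k-})+L_1(1-\hat h_1)\Big].
\]
By \eqref{eq:gir} this says
\begin{equation}\label{eq:duh}
p_\theta=e^{\Lambda(\theta)}+h^0\,\E^\circ[\Xi].
\end{equation}

\emph{Step 2: the likelihood and the sampler.} By Lemma~\ref{lem:guide}, for every path,
\[
R_t\le e^{3\eta},\qquad\overline R\le e^{3\eta},\qquad|\Xi|\le3\eta e^{3\eta}.
\]
Recall that $h^0=e^{\Lambda(\theta)}(1+e^{-K^{14}})$. Then \eqref{eq:duh} gives
$|p_\theta e^{-\Lambda(\theta)}-1|\le C\eta$. This proves the first bound in 1 and the claims about
$\widehat p$. Since $3\eta\le\tau$, we have $e^{-\tau}\overline R\le1$. By \eqref{eq:gir}, the accepted path
has the smoothing law, and the acceptance probability is
\[
e^{-\tau}p_\theta/h^0\ge1-\tau-C\eta\ge1-n^{-\alpha}.
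\]
This proves 2.

\emph{Step 3: differentiation.} The derivation of \eqref{eq:duh} remains valid if the parameter is changed
while $h$ is kept fixed. We may apply Lemma~\ref{lem:diff} to $\Xi$, with $\kappa=0$. Indeed,
$\mathcal{G}h/h$ and the logarithms of $h_{t_k}/h_{t_k-}$ grow at most linearly in $x$, and by (R2) the
function $g_k$ and its first derivatives grow at most exponentially. Hence
\begin{equation}\label{eq:dp}
\pth p_\theta=e^{\Lambda(\theta)}\pth\Lambda(\theta)+h^0\,\E^\circ[G].
\end{equation}

We now bound $G$. Let $\|\cdot\|_r$ be the $L^r$ norm under $\E^\circ$, and put
$\overline X=\sup_t|X_t^\circ|$ and $\overline V=1+\sup_t|V_t|$. The guiding term of the drift is at most $Cn$,
so $\|\overline X\|_r\le C_rn$. The equation for $V$ does not involve the drift, so
$\|\overline V\|_r\le C_r$. Part 1 of Lemma~\ref{lem:guide} gives $|U_t|\le C(n+\overline X)\overline V$, and
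therefore $\|\int U\cdot dW\|_r\le C_rn$. It also shows that the first derivatives of $\mathcal{G}h/h$ in $x$
and $\theta$ are at most $Cn(n+|x|)$.

Let $j_k=\log(g_kh_{t_k}/h_{t_k-})$, so that $j_k\le\eta/n$. We claim that
\begin{equation}\label{eq:jk}
e^{j_k}\big(|\pth j_k|+|\nabla j_k|\big)\le Cn+K^C(1+|x|).
\end{equation}
The derivatives of $\log h$ contribute $Cn$. In the tube, those of $\ell_k$ are at most $K$. Outside the tube,
\[
j_k=\ell_k(x)-\ell_k(z_{t_k})-\nabla\ell_k(z_{t_k})\cdot v+(a_{t_k}-a_{t_k-})\big(\sqrt{1+|v|^2}-1\big)\le0,
\]
so $|\ell_k(x)|\le|j_k|+CK(1+|v|)$. The growth condition in (R2) and $|j_k|e^{j_k}\le1$ give \eqref{eq:jk}.

For $t\ge t_k$ we have $R_t\le e^{3\eta}\exp j_k(X^\circ_{t_k})$. Summing the contributions of the integral
and of the $n$ factors in $R_t$ gives
\[
|\pth R_t|+|\nabla R_t[V]|\le K^Cn(n+\overline X)\overline V .
\]
Combining these estimates with part 2 of Lemma~\ref{lem:guide}, we get $\|G\|_r\le C_rK^Cn^2\eta$. By
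Lemma~\ref{lem:back}, $|\pth\Lambda|\le2nK$. So $\Gamma=G-\Xi\,\pth\Lambda$ satisfies
$\|\Gamma\|_r\le C_rK^Cn^2\eta$ too.

\emph{Step 4: the score.} Equations \eqref{eq:duh} and \eqref{eq:dp} give
\[
S(\theta)-\pth\Lambda(\theta)=(h^0/p_\theta)\,\E^\circ[\Gamma],
\]
which proves the second bound in 1. The index $N$ is a stopping time with mean $e^\tau h^0/p_\theta$. By
Wald's identity, $\E[\widehat S\,]=S(\theta)$. The event $\{N\ge i\}$ is independent of trial $i$ and has
probability at most $2^{1-i}$. Minkowski's inequality now gives
\[
\E\big[|\widehat S-\pth\Lambda|^r\big]^{1/r}\le\|\Gamma\|_r\sum_{i\ge1}2^{(1-i)/r}\le C_rn^{2-\alpha}.
\]
With part 1, this completes the proof of 3.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\Delta(\theta)=\log p_\theta-\Lambda(\theta)$. As $\widehat\theta$ maximizes $\Lambda$,
\[
\log p_{\theta_\star}-\log p_{\widehat\theta}\le\Delta(\theta_\star)-\Delta(\widehat\theta)
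\le\min\big\{2n^{-\alpha},\ \sqrt{d_\theta}\,n^{2-\alpha}|\theta_\star-\widehat\theta|\big\},
\]
where we used the convexity of $\Theta$. Part 1 follows. For part 2, the ratio $h^0/e^{\Lambda(\theta)}$ does
not depend on $\theta$. By \eqref{eq:gir}, the law of an accepted pair is thus proportional to
$\pi(d\theta)L_1\,d\mathbb{P}_\theta$. The bound on the acceptance probability holds for each $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:data}}

\begin{proof}
We may assume that $\delta<1/4$. Put $\iota=\delta/4$, and let $\mathsf{C}$ be a closed ball containing all
points within distance $2$ of the range of $x^*$. Call an event \emph{likely} if its complement has
probability $\mathcal{O}(n^{-\beta})$ for every $\beta$. By Markov's inequality, it is likely that
$\max_km(Y_k)\le n^\iota$. By the Marcinkiewicz--Zygmund inequality, a sum of at most $\lceil\sqrt n\rceil$
independent centred terms, with uniformly bounded moments of all orders, is likely to be at most
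$n^{1/4+\iota}$. By a union bound this holds simultaneously for polynomially many such sums.

Over $\lceil\sqrt n\rceil$ observations, $x^*$ moves by at most $Cn^{-1/4+\iota}$. By (A4) it is therefore
likely that
\[
\sup_t|z_t-x_t^*|\le Cn^{-1/4+\iota},\qquad\sup_t|\dot z_t|\le Cn^{1/4+\iota}.
\]
This gives (R1). It also puts the unit ball around each $z_{t_k}$ inside $\mathsf{C}$, so (R2) follows from
(A2), and $\gamma_k\ge\gamma_{\mathsf{C}}(Y_k)$.

The first inequality of (R3) is trivial if $|\mathsf{I}|\le K$. For longer sets, the variables
$\gamma_{\mathsf{C}}(Y_k)\in[0,1]$ are independent with means at least $c>0$. By Hoeffding's inequality their
average is below $c/2$ with probability at most $e^{-c^2K/2}$. There are at most $n^2$ such sets, and
$c/2\ge1/K$ for large $n$.

For the second inequality, the terms $\pth^i\nabla\ell_k(x^*_{t_k})$ are centred, by (A3) and dominated
convergence. Their sums over short sets are likely to be at most $n^{1/4+\iota}$ for all $\theta$ in a
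$1/n$-net of $\Theta$. Passing to a general $\theta$, and from $x^*_{t_k}$ to $z_{t_k}$, changes a sum by at
most $C\sqrt n\,n^\iota n^{-1/4+\iota}$. The total is at most $n^{1/4+\delta}$ for large $n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
For fixed data, apply Lemma~\ref{lem:diff} to $F=L_1$, with $b=\mu$ and $\kappa=\sqrt n$. Dividing by the
likelihood gives
\[
S(\theta_0)=\E\Big[\sum_k\nabla\ell_k(X_{t_k})\cdot V_{t_k}+\int_0^1U\cdot dW\,\Big|\,Y_{1:n}\Big].
\]
By It\^o's formula, $\frac{d}{dt}\E|V_t|^4\le-(4\sqrt n-C)\E|V_t|^4+C\E|V_t|^2$, and so $\E|V_t|^4\le C/n$.
Hence $\E|U_t|^2\le C\sqrt n$. Given $W$, the terms of the sum are independent and centred. Each has second
moment at most $C\E[e^{C|X_{t_k}|}|V_{t_k}|^2]\le Cn^{-1/2}$. By Jensen's inequality,
$\E[S(\theta_0)^2]\le C\sqrt n$.

Let $I_n(x)$ be the Fisher information of $f_\theta(\cdot|x)$ at $\theta_0$. Under (A1) this family is regular
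\cite{gob}. The terms on the right of \eqref{eq:bridge} are martingale differences, so
$\E[B^2]\ge\sum_k\E[I_n(X_{t_{k-1}})]$. Start the diffusion at a point $x$ with $|x-x_0|\le1$, put
$Q=\pth\Sigma_{\theta_0}(x)$, and consider the statistic $n(X_{1/n}-x)^\top Q(X_{1/n}-x)$. Its variance is
bounded. With $X'$ the $\theta$-derivative of the solution, the derivative of its mean is
\[
2n\,\E[(X_{1/n}-x)^\top QX'_{1/n}]=2\,\mathrm{Tr}(\sigma^\top Q\,\pth\sigma)+\mathcal{O}(n^{-1/2})
=\mathrm{Tr}(Q^2)+\mathcal{O}(n^{-1/2}).
\]
By the Cram\'er--Rao inequality, $I_n\ge c$ on a fixed neighbourhood of $x_0$ for large $n$. With probability at
least $1/2$, the diffusion stays in that neighbourhood for a fixed positive time. Thus $\E[B^2]\ge cn$. The
result follows from $\E[\mathrm{Var}(B|Y_{1:n})]=\E[B^2]-\E[S(\theta_0)^2]$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{alb} Al'brekht, E. G. (1961). On the optimal stabilization of nonlinear systems.
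\emph{J. Appl. Math. Mech.}, \textbf{25}.
\bibitem{aj} Alvarez, M. \& Jasra, A. (2025). Unbiased parameter estimation of partially observed diffusions
using diffusion bridges. arXiv:2509.21015.
\bibitem{ajr} Awadelkarim, E., Jasra, A. \& Ruzayqat, H. (2024). Unbiased parameter estimation for partially
observed diffusions. \emph{SIAM J. Control Optim.}, \textbf{62}.
\bibitem{bis} Bismut, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general
H\"ormander's conditions. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{56}.
\bibitem{bg} Blanchet, J. \& Glynn, P. (2008). Efficient rare-event simulation for the maximum of heavy-tailed
random walks. \emph{Ann. Appl. Probab.}, \textbf{18}.
\bibitem{bjl} Blanchet, J., Jin, J. \& Liu, H. (2026). Exact simulation of multivariate diffusions and bridges.
arXi  v:2610.11330.
\bibitem{dw} Dupuis, P. \& Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for
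importance sampling. \emph{Math. Oper. Res.}, \textbf{32}.
\bibitem{dk} Durbin, J. \& Koopman, S. J. (1997). Monte Carlo maximum likelihood estimation for non-Gaussian
state space models. \emph{Biometrika}, \textbf{84}.
\bibitem{gj} Gloter, A. \& Jacod, J. (2001). Diffusions with measurement errors, I and II.
\emph{ESAIM Probab. Stat.}, \textbf{5}.
\bibitem{gob} Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin
calculus approach. \emph{Bernoulli}, \textbf{7}.
\bibitem{gjl} Guarniero, P., Johansen, A. M. \& Lee, A. (2017). The iterated auxiliary particle filter.
\emph{J. Amer. Statist. Assoc.}, \textbf{112}.
\bibitem{hbdd} Heng, J., Bishop, A. N., Deligiannidis, G. \& Doucet, A. (2020). Controlled sequential Monte
Carlo. \emph{Ann. Statist.}, \textbf{48}.
\bibitem{hhj} Heng, J., Houssineau, J. \& Jasra, A. (2021). On unbiased score estimation for partially observed
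diffusions. arXiv:2105.04912.
\bibitem{kbs} Katzur, R., Bobrovsky, B. Z. \& Schuss, Z. (1984). Asymptotic analysis of the optimal filtering
problem for one-dimensional diffusions measured in a low noise channel, I and II.
\emph{SIAM J. Appl. Math.}, \textbf{44}.
\bibitem{mc} McCausland, W. J. (2012). The HESSIAN method: highly efficient simulation smoothing, in a nutshell.
\emph{J. Econometrics}, \textbf{168}.
\bibitem{msm} Mider, M., Schauer, M. \& van der Meulen, F. (2021). Continuous-discrete smoothing of diffusions.
\emph{Electron. J. Stat.}, \textbf{15}.
\bibitem{ni} Ni, A. (2025). Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718.
\bibitem{nua} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem{ogi} Ogihara, T. (2018). Parametric inference for nonsynchronously observed diffusion processes in the
presence of market microstructure noise. \emph{Bernoulli}, \textbf{24}. arXiv:1412.8173.
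\bibitem{pic86} Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high
signal-to-noise ratio. \emph{SIAM J. Appl. Math.}, \textbf{46}.
\bibitem{pic91} Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small
noise. \emph{SIAM J. Appl. Math.}, \textbf{51}.
\bibitem{smz} Schauer, M., van der Meulen, F. \& van Zanten, H. (2017). Guided proposals for simulating
multi-dimensional diffusion bridges. \emph{Bernoulli}, \textbf{23}.
\bibitem{vw} Vanden-Eijnden, E. \& Weare, J. (2012). Rare event simulation of small noise diffusions.
\emph{Comm. Pure Appl. Math.}, \textbf{65}.
\end{thebibliography}

\end{document}
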